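# Strong elimination orderings and excluded outerplanar minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fomin, Lokshtanov, Pilipczuk, Saurabh and Wrochna gave a pivoting scheme for Gaussian elimination that works over every field and tolerates arbitrary cancellations. It needs a completion of the non-zero pattern with a strong ordering of small width. They found such completions for small pathwidth and small tree-partition width, but not for small treewidth. We study how far the scheme can be taken. Our results include:

- a dichotomy: the graphs of a minor-closed class have strongly chordal supergraphs of bounded clique number if and only if the class excludes an outerplanar graph. The same condition decides whether the scheme has bounded width on all square matrices whose symmetric graphs lie in the class;
- a tight worst-case bound of $\Theta(\log\log n)$ on both quantities for $n$-vertex outerplanar graphs;
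- for $k\ge2$ and $n\ge64k$, matrices of treewidth at most $k$, with at most $n$ rows and columns, that need width $\Omega(k\log(n/k)/\log\log(n/k))$.

Thus outerplanar graphs play the same role for strongly chordal graphs as planar graphs do for chordal graphs, and forests for interval graphs.

## 1 Introduction

Sparse Gaussian elimination is usually planned from the positions of the non-zero entries. One completes the graph of the matrix to a chordal graph with small cliques and follows a perfect elimination ordering. The plan fails when an intended pivot turns out to be zero, which cannot be ruled out for singular matrices or over finite fields.

Fomin et al. [5] showed that a *strong* ordering removes this difficulty. If the pivot in each column is taken from the earliest available row, then all fill-in stays inside the completion, whatever the values of the entries. Given a completion with a strong ordering of width $b$, their algorithm computes a $PLUQ$-factorization of an $n\times m$ matrix in $O(b^2(n+m))$ operations. We call the least possible $b$ the *strong width* of the matrix $M$ and denote it by $\mathrm{sw}(M)$.

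They bounded the strong width in terms of pathwidth and of tree-partition width. For treewidth they observed that the natural construction fails, since a chordal graph need not have a strong ordering, and they passed to a larger matrix instead. This leaves two questions. Could a better completion handle bounded treewidth? If not, what is the obstruction?

The corresponding graph parameter is the *strongly chordal treewidth* $\mathrm{sctw}(G)$ of Bodlaender et al. [2]. It is the least clique number of a strongly chordal supergraph of $G$, minus one.

**Our contribution.** For minor-closed classes we identify the obstruction exactly.

**Theorem 1.1.** *For a minor-closed class of graphs $\mathcal C$, the following are equivalent:*

1. *some outerplanar graph does not belong to $\mathcal C$;*
2. *the graphs in $\mathcal C$ have bounded strongly chordal treewidth;*
3. *the square matrices whose symmetric graphs belong to $\mathcal C$ have bounded strong width.*

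This adds a row to a classical list of excluded-minor theorems.

| Supergraph | Parameter | Bounded on a minor-closed class iff it excludes |
|---|---|---|
| chordal | treewidth | a planar graph [15] |
| strongly chordal | $\mathrm{sctw}$ | an outerplanar graph (Theorem 1.1) |
| interval | pathwidth | a forest [14] |
| trivially perfect | treedepth | a path [12] |

The positive direction is quantitative. Let $F_h$ be the *Farey graph* of depth $h$, a maximal outerplanar graph on $2^h+1$ vertices defined in Section 2. Every outerplanar graph is a subgraph of some $F_h$.

**Theorem 1.2.** *If $h\ge1$ and $G$ has no $F_h$ minor, then $\mathrm{sctw}(G)\le 60\,h\,(\mathrm{tw}(G)+1)$.*

Suppose that the bipartite graph or the symmetric graph of a matrix excludes a fixed outerplanar minor. Then there are a completion and an ordering, depending only on the pattern, with which the algorithm of [5] runs in linear time. This is an existence statement; we do not bound the time needed to find them.

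The negative direction is delicate, because the width of outerplanar graphs grows very slowly. Their worst-case pathwidth is $\Theta(\log n)$, and strong orderings do exponentially better.

**Theorem 1.3.** *Every outerplanar graph on $n\ge3$ vertices has strongly chordal treewidth at most $3\lceil\log(1+\log n)\rceil$. There are $n\times n$ matrices with outerplanar symmetric graphs and strong width at least $(\frac12-o(1))\log\log n$.*

By Lemma 2.2 below, the worst case for both parameters is therefore $\Theta(\log\log n)$.

Finally, we consider the setting of [5], where the bipartite graph $G_M$ has treewidth $k$. Passing through pathwidth gives strong width $O(k\log n)$. We show that this detour is nearly optimal.

**Theorem 1.4.** *For all $k\ge2$ and $n\ge64k$ there is a matrix $M$ with at most $n$ rows and columns in total such that $\mathrm{tw}(G_M)\le k$ and*
$$\mathrm{sw}(M)=\Omega\left(\frac{k\log(n/k)}{\log\log(n/k)}\right).$$

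The same examples show that the linear dependence on $h$ in Theorem 1.2 is necessary already for treewidth 2.

**Related work on width parameters.** Bodlaender et al. [2] characterized the graphs with $\mathrm{sctw}\le2$ and showed that they form a minor-closed class. They also showed that minor-closedness fails for every larger bound. We know of no earlier description of the minor-closed classes on which the parameter is bounded. Dang and Thomas [3] and Huynh et al. [10] proved that 2-connected graphs excluding both an outerplanar graph and an apex-forest have bounded pathwidth. Theorem 1.2 describes what remains true when only the outerplanar graph is excluded.

Its closest model is the theorem of Groenland et al. [7], which bounds pathwidth by the product of treewidth and the height of a binary tree minor, up to a constant. Their recursive use of three disjoint subgraphs suggested the rings of Section 3.2. Our spines are path decompositions focused on a vertex set, as used by Hodor et al. [8].

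**Related work on matrix computations.** Fürer, Hoppen and Trevisan [6] perform elimination on matrices of treewidth $k$ in time $O(k^2(n+m))$. Solomonik [17] computes implicit triangular factorizations in $O(k^{\omega-1}(n+m))$ operations, assuming $\omega>2$. These algorithms do not use strong orderings. Our lower bounds concern the completions required by the scheme of [5], and do not apply to arbitrary algorithms.

**Outline.** Section 2 gives definitions and the classical theorems we use. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3 and deduces Theorem 1.1. Section 5 proves Theorem 1.4, and Section 6 lists open problems.

## 2 Preliminaries

**Notation.** Graphs are finite and simple, and logarithms are binary. We use the standard notions of minors, branch sets, and tree and path decompositions. The *torso* of a node of a tree decomposition is obtained from the graph induced by its bag by making its intersection with each adjacent bag a clique.

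**Farey graphs.** The graph $F_0$ is a single edge, called the *root edge*. The graph $F_{h+1}$ consists of two copies of $F_h$ with root edges $xv$ and $vy$, sharing only $v$, and a new root edge $xy$.

Equivalently, $F_h$ has vertices $0,\dots,2^h$, and its edges are the dyadic intervals with integer ends. The edge $[0,2^h]$ has *depth* 0. An edge of depth less than $h$ has two *children*, its left and right halves.

**Totally balanced families.** A *special cycle* in a family of sets consists of distinct elements $v_1,\dots,v_p$, with $p\ge3$, and members $E_1,\dots,E_p$ such that
$$E_i\cap\{v_1,\dots,v_p\}=\{v_i,v_{i+1}\}\qquad\text{(indices modulo $p$)}.$$
A family is *totally balanced* if it has no special cycle. A 0/1 matrix is totally balanced if the supports of its rows form such a family. We use the following theorem of Farber [4], which may be taken as the definition of strongly chordal graphs.

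**Theorem 2.1.** *A graph is strongly chordal if and only if its maximal cliques form a totally balanced family, and if and only if its closed neighborhoods do. Strongly chordal graphs are chordal.*

A *cover* of $G$ is a totally balanced family of subsets of $V(G)$ in which every edge is contained in a member. We assume that covers include the empty set and all singletons, since these occur in no special cycle. The *order* of a family is the size of its largest member. Let $c(G)$ be the least order of a cover of $G$. It does not increase under taking subgraphs.

We have $c(G)=\mathrm{sctw}(G)+1$. In one direction, the maximal cliques of a strongly chordal supergraph give a cover. In the other, turn every member of a cover into a clique. Suppose $K$ is a minimal clique contained in no member. Then $|K|\ge3$, and for distinct $a,b,d\in K$, members containing $K-a$, $K-b$ and $K-d$ form a special cycle. So all maximal cliques are members, and Theorem 2.1 applies.

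**Matrices.** The *bipartite graph* $G_M$ joins row $j$ to column $i$ when $M[j,i]\ne0$. For square $M$, the *symmetric graph* joins distinct indices $i,j$ when $M[i,j]\neq0$ or $M[j,i]\ne0$.

A *completion* of $M$ is a 0/1 matrix $N$ with a one wherever $M$ is non-zero. An ordering of its rows and columns is *strong* if
$$N[j,i]=N[j',i]=N[j,i']=1,\quad j\preccurlyeq j',\quad i\preccurlyeq i'\quad\Longrightarrow\quad N[j',i']=1.$$
For an entry $N[j,i]=1$, count the ones of row $j$ from column $i$ onwards and the ones of column $i$ from row $j$ onwards, and take the smaller count. The *width* is the maximum of these numbers. The definition in [5] also allows edges between two rows or two columns. Deleting such edges preserves strongness and does not increase the width.

A 0/1 matrix has a strong ordering if and only if it is totally balanced [1, 9]. The width of any such ordering equals the side length of the largest square all-ones submatrix. Indeed, the ones counted at $N[j,i]$ span an all-ones submatrix, and conversely we may count from the first row and column of such a submatrix. Hence $\mathrm{sw}(M)\ge t$ *if and only if every totally balanced completion of $M$ has a $t\times t$ all-ones submatrix.*

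**Lemma 2.2.** *If $G$ is the bipartite graph or the symmetric graph of $M$, then $\mathrm{sw}(M)\le\mathrm{sctw}(G)+1$.*

*Proof.* Let $H\supseteq G$ be strongly chordal with clique number $\mathrm{sctw}(G)+1$. Its closed neighborhood matrix is totally balanced and has a completion of $M$ as a submatrix. Consider a square all-ones submatrix with rows $R$ and columns $C$. Let $v$ be the first vertex of $R\cup C$ in a perfect elimination ordering of $H$, say $v\in R$. Then $C$ lies in the clique formed by $v$ and its later neighbors. ∎

**Connectivity.** Besides Menger's theorem, we need four classical results.

**Theorem 2.3** (Tutte [18]). *Every 2-connected graph has a tree decomposition with the following properties. Adjacent bags share exactly two vertices, and each side of a tree edge contains a vertex outside this pair. For every node, either the bag has two vertices, or the torso is a cycle or is 3-connected. In the last two cases, the pairs shared with different neighbors are different.*

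**Theorem 2.4** (Lovász [11, Problem 6.67]). *Three pairwise disjoint edges of a 3-connected graph lie on a common cycle, unless deleting them disconnects the graph.*

Given disjoint vertex sets $A,B,C$, a *link* is a path whose ends lie in two different sets and whose inner vertices avoid $A\cup B\cup C$.

**Theorem 2.5** (Mader matroids, see [16, Chapter 73]). *Call a subset of $A\cup B\cup C$ independent if it is contained in the set of ends of some family of vertex-disjoint links. This defines a matroid.*

**Theorem 2.6** (Rado [13]). *Sets $X_1,\dots,X_q$ in a matroid with rank function $r$ have an independent system of distinct representatives if and only if $r(\bigcup_{i\in J}X_i)\ge|J|$ for every $J\subseteq\{1,\dots,q\}$.*

## 3 Excluding an outerplanar minor

In this section we prove Theorem 1.2. We measure a graph by the most deeply nested *ring* that it contains, and induct on this depth. The graph is first split along the 2-separations that have a deepest ring on both sides. Within each piece, all deepest rings can be destroyed by deleting a path-like set of vertices. It then remains to glue the covers of the pieces without increasing their order.

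### 3.1 Building covers

**Lemma 3.1.** *Let $\mathcal H_1,\mathcal H_2$ be totally balanced families on ground sets $V_1,V_2$, both having $S=V_1\cap V_2$ as a member. Suppose every member of $\mathcal H_2$ contains $S$ or meets it in at most one element. Then $\mathcal H_1\cup\mathcal H_2$ is totally balanced.*

The last assumption holds automatically when $|S|\le2$.

*Proof.* Consider a special cycle in the union. Suppose it has an element in $V_i\setminus S$, and take a maximal cyclic run of such elements. Every set containing an element of the run belongs to $\mathcal H_i$. If at most one element of the cycle is outside the run, the whole cycle lies in $\mathcal H_i$. Otherwise the run is flanked by two distinct elements of $S$, and the member $S$ closes it to a special cycle in $\mathcal H_i$. Both cases are impossible.

So all elements of the cycle lie in $S$. Each of its sets then has two elements in $S$ without containing $S$. Hence the cycle lies in $\mathcal H_1$, a contradiction. ∎

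A *spine* of $G$ is a set $X\subseteq V(G)$ with a path decomposition of $G[X]$ such that the neighborhood of each component of $G-X$ is contained in a bag. Its *order* is the largest size of a bag.

**Lemma 3.2.** *If $G$ has a spine $X$ of order at most $s$, and $c(K)\le q$ for every component $K$ of $G-X$, then $c(G)\le s+q$.*

*Proof.* The bags form a totally balanced family. Indeed, in a special cycle, choose the element $v$ whose last bag is earliest. The earlier of the two sets of the cycle at $v$ contains another element $u$ of the cycle. By the choice of $v$, the later set also contains $u$, which is impossible.

For each component $K$, take a bag $B\supseteq N(K)$ and add $B$ to every member of a cover of $K$. The result is totally balanced, because an element lying in all members is on no special cycle. Attach these families one at a time by Lemma 3.1, with $S=B$. ∎

To glue along a 2-separation, we need the separating pair itself to be a member of the cover. The next lemma provides this.

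**Lemma 3.3.** *Let $Y$ be a forest on $V(G)$, not necessarily a subgraph of $G$, with no four pairwise disjoint edges. Then $G$ has a cover of order at most $c(G)+11$ that has all edges of $Y$ as members.*

*Proof.* The forest has a vertex cover $S_0$ of size at most 6. As $Y$ is acyclic, at most 5 vertices outside $S_0$ have two or more neighbors in $Y$. Add them to $S_0$ to obtain $S$.

Add $S$ to every member of an optimal cover of $G-S$, and call the resulting sets *large*. They form a totally balanced family that covers all edges of $G$. Now add the edges of $Y$.

A special cycle must use a non-large set $\{z,x\}\in E(Y)$, where $z\in S$. If $x\notin S$, then $x$ lies in no other edge of $Y$. The other set of the cycle at $x$ is then large and contains $z$, which is impossible. So $z,x\in S$. All large sets contain both $z$ and $x$, so the cycle uses no large set. It is therefore a cycle in $Y$, a contradiction. ∎

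### 3.2 Rings

To *replace* an edge $xy$ of a graph by a graph $D$, delete the edge and identify $x,y$ with two distinct vertices of a fresh copy of $D$. We call this copy a *bead*, $x$ and $y$ its *terminals*, and its other vertices *inner*.

**Definition 3.4.** A *ring of level 1* is a cycle. A *ring of level $\ell+1$* is obtained from a cycle by replacing three of its edges by rings of level $\ell$. We write $\rho(G)$ for the largest level of a ring that is a subgraph of $G$, with $\rho(G)=0$ for forests.

Rings are 2-connected. The terminals of a bead are arbitrary, so rings need not be outerplanar. They nevertheless contain large Farey minors.

**Lemma 3.5.** *Let $x,y$ be distinct vertices of a ring of level $2h+1$. The ring has an $F_h$ minor in which $x$ and $y$ lie in the branch sets of the two ends of the root edge.*

*Proof.* We first find two beads in series.

**Claim 3.6.** *Let $x,y$ be distinct vertices of a ring of level $\ell+1$, where $\ell\geq1$. The ring contains an $x$–$y$ path with two of its edges replaced by rings of level $\ell$.*

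*Proof.* Let $Q$ be the underlying cycle and $D_1,D_2,D_3$ the beads. If one bead contains both $x$ and $y$, join them to its terminals by two disjoint paths inside it, and go around the rest of the ring. If $x$ and $y$ both lie on $Q$, one of the two arcs between them carries at least two beads. A third bead can be reduced to a path.

Otherwise we may assume that $x$ is an inner vertex of $D_1$ and that $y\notin V(D_1)$. If $y$ is an inner vertex of a bead, let that bead be $D_2$. Subdivide the edge of $Q$ corresponding to $D_1$ by $x$, and do likewise for $D_2$ and $y$ if $y$ is inner. Take the $x$–$y$ arc containing the edge of $D_3$.

Replace the first edge of this arc by $D_1$, and the edge of $D_3$ by $D_3$. The unused terminal of $D_1$ is the neighbor of $x$ on the other arc. It differs from $y$, so it is not on our arc. If our arc contains the edge of $D_2$, replace it by a path in $D_2$. If it ends with half of that edge, use a path in $D_2$ avoiding the other terminal of $D_2$, which exists by 2-connectivity. ⌟

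We now induct on $h$. The case $h=0$ is clear. Let $D$ have level $2h+3$, and choose a bead $C$ of which neither $x$ nor $y$ is an inner vertex. Let $a,b$ be its terminals, and obtain $D'$ from $D$ by deleting the edges and inner vertices of $C$.

The graph $D'+ab$ is 2-connected, so $D'$ has two disjoint paths from $\{x,y\}$ to $\{a,b\}$. Since $D'$ is connected, they extend to two disjoint connected sets with an edge between them. This edge will be the root edge.

Claim 3.6 gives an $a$–$b$ path in $C$ carrying two beads of level $2h+1$. By induction, each has an $F_h$ minor rooted at its terminals. Contracting the rest of this path and the two connected sets gives the required $F_{h+1}$ minor. ∎

### 3.3 Asteroidal triples

Three disjoint vertex sets form an *asteroidal triple* if every two are joined by a path avoiding the third. We show that in a 3-connected graph such a triple can be joined up cyclically. We then show that a family without such triples is met by a spine of small order.

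**Lemma 3.7.** *Let $A,B,C$ be an asteroidal triple in a 3-connected graph $\Gamma$, with $|A|,|B|,|C|\ge3$. Then there are three vertex-disjoint links, one of each of the types $AB$, $BC$ and $CA$.*

*Proof.* Let $r$ be the rank function of the matroid in Theorem 2.5. Menger's theorem gives three disjoint links from $A$ to $B\cup C$. Hence $r(A)\ge3$ and $r(A\cup B\cup C)\ge6$.

We claim that $r(A\cup B)\ge4$. This is clear if one of the three links ends in $B$. Otherwise take a shortest path in $\Gamma-C$ from $B$ to the union of $A$ and the links. If it ends on a link, use it to redirect that link to $B$. If not, add it as a fourth link. In both cases we obtain disjoint links with at least three ends in $A$ and one in $B$.

The symmetric inequalities also hold. Apply Theorem 2.6 to the list $A,A,B,B,C,C$. It yields disjoint links with at least two ends in each set. If all three types occur, we are done.

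Otherwise, say that type $CA$ is missing. Then we can keep two links of type $AB$ and two of type $BC$. Let $A^+$ consist of $A$ and the vertices outside $B$ on the two $AB$ links, and define $C^+$ likewise. Take a shortest $A^+$–$C^+$ path in $\Gamma-B$. Extending it along at most one link at each end gives a link of type $CA$. One link of each of the other types remains disjoint from it. ∎

**Lemma 3.8.** *Let $\Gamma$ be connected with $\mathrm{tw}(\Gamma)<w$. Let $\mathcal F$ be a family of non-empty connected vertex sets containing no asteroidal triple. Then $\Gamma$ has a spine of order at most $25w$ that meets every member of $\mathcal F$.*

*Proof.* Call a subfamily *scattered* if its members are pairwise disjoint and, for every two of them, some set of at most $w$ vertices meets all paths between them. The following greedy argument is standard (see [15]).

**Claim 3.9.** *For every $\mathcal F'\subseteq\mathcal F$ there are a scattered subfamily of some size $t$ and a set of at most $tw$ vertices meeting every member of $\mathcal F'$.*

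*Proof.* Root a tree decomposition with bags of size at most $w$. The bags meeting a member form a subtree. Select a member whose subtree has the deepest top node $x$, take the bag at $x$, discard all members meeting it, and repeat. The subtree of a surviving member avoids $x$ and its descendants. So that member is disjoint from the selected one, and the bag at $x$ meets every path between them. ⌟

Let $A_1,\dots,A_N$ be a largest scattered subfamily of $\mathcal F$. If $N\le4$, the claim gives a spine with a single bag. Assume $N>4$.

Contract each $A_i$ to a vertex and take a minimal tree containing these vertices. Three leaves would give an asteroidal triple, so the tree is a path. Number the sets along it. For $i<j<l$, this path joins $A_i$ to $A_j$ avoiding $A_l$, and $A_j$ to $A_l$ avoiding $A_i$. Therefore $A_j$ separates $A_i$ from $A_l$ in $\Gamma$.For $1\le i<N$, let $R_i$ be the vertex set of the component of $\Gamma-A_i$ containing $A_{i+1},\dots,A_N$. Put $R_0=V(\Gamma)$ and $R_N=\emptyset$. The separation property gives $R_i\cup A_i\subseteq R_{i-1}$. So the *layers* $Z_i=R_{i-1}\setminus R_i$ partition $V(\Gamma)$, and $A_i\subseteq Z_i$. As $N(R_i)\subseteq A_i$, every edge between different layers joins $A_i$ to $Z_{i+1}$ for some $i$.

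For $i<N$, take at most $w$ vertices meeting all $A_i$–$A_{i+1}$ paths, and let $S_i$ consist of those in $Z_i\cup Z_{i+1}$. A path from a layer of index at most $i$ to a layer of index at least $i+2$ contains an $A_i$–$A_{i+1}$ subpath inside $Z_i\cup Z_{i+1}$. It therefore meets $S_i$.

Apply Claim 3.9 to the members contained in $Z_i\cup Z_{i+1}$, obtaining $t$ scattered members. Together with all $A_j$ for $j\le i-2$ and $j\ge i+3$, they still form a scattered family: the additional separators are $S_{i-2}$ and $S_{i+1}$. Maximality of $N$ gives $t\le4$. Hence some $T_i\subseteq Z_i\cup Z_{i+1}$ with $|T_i|\le4w$ meets all members contained in these two layers.

Let $X=\bigcup_{i<N}(S_i\cup T_i)$. Every connected set avoiding $X$ lies in two consecutive layers, so $X$ meets every member of $\mathcal F$. The sets
$$X\cap(Z_{i-1}\cup Z_i\cup Z_{i+1}\cup Z_{i+2}),\qquad 1\le i<N,$$
with $Z_0=Z_{N+1}=\emptyset$, are the bags of a spine. Each is contained in the union of at most five sets $S_j\cup T_j$, and so has at most $25w$ vertices. ∎

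### 3.4 Putting the pieces together

**Lemma 3.10.** *If $\mathrm{tw}(G)<w$, then $c(G)\le2+(25w+11)\rho(G)$.*

*Proof.* We induct on $\ell=\rho(G)$. A forest is covered by its edges, so let $\ell\ge1$. By Lemma 3.1 we can treat the blocks separately, and so we assume that $G$ is 2-connected. Call a ring of level $\ell$ in $G$ a *top ring*.

Take the decomposition of Theorem 2.3, with bags $B_s$ and torsos $\Gamma_s$. For a tree edge $st$, the *side* $G_{s\to t}$ is the subgraph induced by the bags in the part of the tree containing $t$. Its *pair* is $B_s\cap B_t$, and its other vertices form its *interior*. By 2-connectivity, the two vertices of the pair are joined by a path through the interior. In particular, every torso is a minor of $G$.

Call a side *rich* if it contains a top ring. Call a tree edge *heavy* if both of its sides are rich. Every edge between two heavy edges is heavy, so the heavy edges form a subtree. Call the nodes of this subtree *central*. If there is no heavy edge, walk towards rich sides until no further step is possible, and call the final node central.

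In either case, for a central node $s$, the side $G_{s\to t}$ is rich exactly when $st$ is heavy. Let $G_s$ be the union of $G[B_s]$ and all non-rich sides $G_{s\to t}$. Let $Y_s$ be the set of pairs of the heavy edges at $s$. Then $G$ is obtained by gluing the graphs $G_s$ along these pairs, following the subtree of heavy edges.

**Claim 3.11.** *The set $Y_s$ is a forest with no four pairwise disjoint edges.*

*Proof.* Suppose that a cycle of $\Gamma_s$ contains three edges of $Y_s$. For each of them, choose a top ring in the corresponding side, and two disjoint paths from the ring to the pair. These paths exist by Menger's theorem and stay within that side. Replace every other edge of the cycle that is missing from $G$ by a path through its side. This produces a ring of level $\ell+1$ in $G$, a contradiction.

So $Y_s$ is a forest, and it has at most two edges unless $\Gamma_s$ is 3-connected. In that case, suppose $e_1,\dots,e_4\in Y_s$ are pairwise disjoint. By Theorem 2.4 and 3-edge-connectivity, $\{e_1,e_2,e_3\}$ and $\{e_1,e_2,e_4\}$ are edge cuts. Their symmetric difference is an edge cut of size two, which is impossible. ⌟

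**Claim 3.12.** *The graph $G_s$ has a spine of order at most $25w$ meeting every top ring contained in $G_s$.*

*Proof.* For a top ring $D\subseteq G_s$, call $V(D)\cap B_s$ its *trace*. Traces are non-empty, because the sides included in $G_s$ are not rich. We first find a spine $X$ of $\Gamma_s$ meeting all traces. If $|B_s|=2$ or $\Gamma_s$ is a cycle, take $X=B_s$, with bags of size at most 3.

Suppose that $\Gamma_s$ is 3-connected. If $D$ meets the interior of a non-rich side, then it also has a vertex outside that side. Being 2-connected, it contains the whole pair of the side. Since different sides have different pairs, each trace has at least three vertices. Traces are connected in $\Gamma_s$, and rings with disjoint traces are disjoint.

Suppose that three traces form an asteroidal triple. Lemma 3.7 gives three disjoint links joining them cyclically. No edge of a link has both ends in one trace. Thus, if such an edge is the pair of a side, the interior of that side avoids all three rings. The links therefore lift to disjoint paths in $G$, which together with the three rings form a ring of level $\ell+1$. This is impossible, and Lemma 3.8 gives the required $X$.

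It remains to check that $X$, with the same bags, is a spine of $G_s$. Let $K$ be a component of $G_s-X$. If $K$ avoids $B_s$, its neighborhood is contained in the pair of one side. It is thus a clique of $\Gamma_s[X]$ and lies in a bag. Otherwise $K\cap B_s$ lies in a single component $K'$ of $\Gamma_s-X$, and $N_{G_s}(K)\subseteq N_{\Gamma_s}(K')$. ⌟

Every component left after deleting this spine has $\rho\le\ell-1$. By induction and Lemma 3.2,
$$c(G_s)\le25w+2+(25w+11)(\ell-1).$$
By Claim 3.11 and Lemma 3.3, $G_s$ has a cover of order at most $2+(25w+11)\ell$ with all pairs in $Y_s$ as members. Lemma 3.1 glues these covers along the heavy edges, one at a time, without increasing the order. ∎

*Proof of Theorem 1.2.* The statement is trivial for forests, so let $w=\mathrm{tw}(G)+1\ge3$. Lemma 3.5 gives $\rho(G)\le2h$. Hence $\mathrm{sctw}(G)\le1+2h(25w+11)\le60hw$. ∎

## 4 Outerplanar graphs

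In this section we prove Theorem 1.3, beginning with the lower bound.

### 4.1 The lower bound

Given a set $Z$, call a set *$Z$-full* if it contains $Z$. The following lemma says that a path covered by non-full sets cannot pass many full sets without creating a large all-ones submatrix.

**Lemma 4.1.** *Let $\mathcal H$ be totally balanced, let $t\ge1$, and put $L=(t+1)2^t$. Let $P$ be a path each of whose edges is contained in a member of $\mathcal H$ that is not $Z$-full. Let $x_1,\dots,x_L$ be distinct vertices of $P$, and let $E_i\ni x_i$ be $Z$-full members. Then there are $t$ indices $i$ whose sets $E_i$ have $t$ elements in common.*

*Proof.* We first show that, for any subpath $Q$ of $P$, the full members meeting $Q$ have a common vertex on $Q$.

Suppose two of them, $E$ and $E'$, have none. Choose a shortest sequence $v_1,\dots,v_{q+1}$ of vertices of $Q$ such that $v_1\in E$, $v_{q+1}\in E'$, and each pair $v_i,v_{i+1}$ lies in a non-full member $D_i$. Then $q\ge1$. By minimality, $E$, $E'$ and the sets $D_i$ contain no vertices of the sequence other than the stated ones.

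Choose $z\in Z\setminus D_1$. It belongs to $E\cap E'$, so it is not on $Q$. Put $D_{q+1}=E'$, and let $j\ge2$ be least with $z\in D_j$. The elements $z,v_1,\dots,v_j$ and the sets $E,D_1,\dots,D_j$ form a special cycle, a contradiction.

So these members intersect pairwise on $Q$. If they have no common vertex there, take a minimal subfamily without one. It has at least three members. For each of three members, choose a vertex of $Q$ lying in all the other members of the subfamily. This gives a special cycle of length three, again a contradiction.

Now start with $Q=P$. Delete a common vertex, and keep a remaining subpath containing the most vertices $x_i$. After $t$ repetitions, at least $(L+1)/2^t-1\ge t$ of the vertices $x_i$ remain. Their sets $E_i$ contain all $t$ deleted vertices. ∎

**Lemma 4.2.** *Let $L=(t+1)2^t$ and $h\ge tL^2+t$. Let $(E_e)_{e\in E(F_h)}$ be a totally balanced family in which $E_e$ contains both ends of $e$. Then there are $t$ edges whose sets have $t$ elements in common.*

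*Proof.* Suppose not. Call an edge $e$ *$Z$-full* if $E_e$ is. Call it *$Z$-blocked* if it is $Z$-full and either has depth $h$ or has a $Z$-blocked child. By induction from depth $h$ upwards, we have the following property.

> (∗) If $e$ is not $Z$-blocked, then its ends are joined, within the interval $e$, by a path with no $Z$-full edge.

Indeed, either $e$ itself is such a path, or we concatenate the paths for its children.

**Claim 4.3.** *Let $e$ be a $Z$-blocked edge of depth $d\le h-L^2$ whose interval avoids $Z$. Then, for some $z\notin Z$, there is a $(Z\cup\{z\})$-blocked edge of depth at most $d+L^2$ whose interval avoids $Z\cup\{z\}$.*

*Proof.* Put $e_0=e$. Let $e_{i+1}$ be the right child of $e_i$ if that child is $Z$-blocked, and the left child otherwise. All the edges $e_i=[a_i,b_i]$ are $Z$-blocked.

At a left step, the right child $[b_{i+1},b_i]$ is not blocked. The paths given by (∗) for these children concatenate to a path with no $Z$-full edge. For every left step, this path visits a new vertex $b_{i+1}$, which is an end of the $Z$-full edge $e_{i+1}$. By Lemma 4.1 there are fewer than $L$ left steps.

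Among the first $L^2$ steps there are therefore $L$ consecutive right steps, say from $e_j$ to $e_{j+L}$. These edges share their right end $z=b_j\notin Z$. So they are all $Z'$-full, where $Z'=Z\cup\{z\}$.

Consider the left children $[a_i,a_{i+1}]$ for $j\le i<j+L$. If none were $Z'$-blocked, (∗) would give a path through $a_j,\dots,a_{j+L}$ with no $Z'$-full edge. Each $a_i$ is an end of the $Z'$-full edge $e_i$, so Lemma 4.1 would contradict our supposition. Hence one of these children is $Z'$-blocked. Its depth is at most $d+L^2$, and its interval lies within $e$ and omits $z$. ⌟

The root edge is $\emptyset$-blocked. Applying the claim $t$ times gives a set $Z$ of size $t$ and a $Z$-blocked edge of depth at most $h-t$. Following blocked children from this edge gives $t$ edges that are $Z$-full, a contradiction. ∎

For $h=tL^2+t$, define a square matrix $M$ indexed by the vertices of $F_{h+1}$. It has ones on the diagonal. For every edge $[a,b]$ of depth at most $h$, row $(a+b)/2$ also has ones in columns $a$ and $b$. All other entries are zero. The symmetric graph of $M$ is a subgraph of $F_{h+1}$, so it is outerplanar.

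The edges of depth at most $h$ form a copy of $F_h$, and they have distinct midpoints. Lemma 4.2 applies to the corresponding rows of any totally balanced completion, so $\mathrm{sw}(M)\ge t$. The matrix has $n=2^{h+1}+1$ rows, and $\log\log n=2t+O(\log t)$. Padding with an identity matrix handles the other values of $n$. This proves the lower bound in Theorem 1.3.

### 4.2 The upper bound

It suffices to consider maximal outerplanar graphs, that is, triangulated polygons. Fix $n\ge3$ and put $d=\lceil\log(1+\log n)\rceil$. The upper bound in Theorem 1.3 is the case $S=\{a,b\}$ of the next lemma.

**Lemma 4.4.** *Let $G$ be a single edge or a triangulated polygon on at most $n$ vertices, and let $ab$ be an outer edge. Let $S$ be a set with $S\cap V(G)=\{a,b\}$ and $|S|\le d+1$. There is a totally balanced family on $V(G)\cup S$, of order at most $3d+1$, that covers all edges of $G$ and has $S$ as a member. Moreover, every member contains $S$ or meets it in at most one element.*

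*Proof.* We induct on $|V(G)|$. For a single edge, take $\{S\}$.

Otherwise put $e_0=ab$. As long as there is a triangle beyond $e_{i-1}$, let $e_i$ be one of its other two sides with the fewest vertices beyond it. The number of such vertices at least halves at each step. So we reach an outer edge $e_m$ with $m\le\log n$. The remaining sides of the triangles visited form two disjoint paths, $P$ starting at $a$ and $Q$ starting at $b$. Every $e_i$ has one end on each path.

Arrange $1,\dots,m$ in a binary search tree with at most $d$ levels, and regard each node as its own ancestor. Define
$$U_i=S\cup\bigcup_{j\text{ an ancestor of }i}e_j.$$
Let $\mathcal H$ consist of $S$ and all the sets $U_i$, $U_i\cap V(P)$ and $U_i\cap V(Q)$. We have $|U_i|\le3d+1$, and the sets of the last two kinds have at most $d+1$ elements. Each member meets $S$ in $S$, $\{a\}$ or $\{b\}$. Of two consecutive indices, one is an ancestor of the other, so every triangle visited lies in some $U_i$.

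We check that $\mathcal H$ is totally balanced. For a vertex $v\notin S$ on $P$ or $Q$, the indices $i$ with $v\in e_i$ form an interval. Its highest node $\tau(v)$ is an ancestor of the whole interval. Thus $v\in U_i$ exactly when $\tau(v)$ is an ancestor of $i$.

A special cycle cannot have all its elements in $S$. Choose an element $v\notin S$ of the cycle with $\tau(v)$ deepest, say $v\in V(P)$. Every $U_i$ containing $v$ contains the same elements of the cycle as $U_{\tau(v)}$. So the members containing $v$ have at most two different intersections with the cycle, and these are nested. This is impossible in a special cycle.

For each edge $f$ of $P$, choose a member $S'=U_i\cap V(P)$ containing $f$. Apply induction to $S'$ and the polygon beyond $f$. Do the same for $Q$, and attach the resulting families to $\mathcal H$ by Lemma 3.1. The new members meet $S$ only within $S'\cap S$, which is a single vertex. ∎

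*Proof of Theorem 1.1.* Suppose $\mathcal C$ excludes an outerplanar graph. Then it excludes some $F_h$. Graphs excluding a fixed planar minor have bounded treewidth [15], so Theorem 1.2 gives (2). Lemma 2.2 shows that (2) implies (3). If $\mathcal C$ contains every outerplanar graph, Theorem 1.3 shows that (3) fails. ∎

## 5 Matrices of low treewidth

In an outerplanar graph there is only one triangle beyond each edge. Allowing many of them makes the width grow much faster.

**Lemma 5.1.** *For all integers $s,p\ge1$ there is a matrix $M$ with at most $s(4p)^{2p+1}$ rows and columns in total such that $\mathrm{tw}(G_M)\le3s-1$ and $\mathrm{sw}(M)\ge sp$.*

*Proof.* The columns are partitioned into *groups* of size $s$. Certain unions of two groups are called *cells*. Start with two groups, whose union is the cell of depth 0. For each cell $A\cup B$ of depth less than $2p$, create $2p$ new groups. For each such group $V$, declare $A\cup V$ and $V\cup B$ to be cells of the next depth. For every cell, include $sp$ rows supported exactly on that cell.

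The number of cells is $q\le\frac43(4p)^{2p}$, and there are at most $2q$ groups. So there are at most $s(p+2)q\le s(4p)^{2p+1}$ rows and columns. The cells and the sets $A\cup B\cup V$, arranged as in the construction, form a tree of bags. Attach a bag for each row, consisting of the row and its cell. This gives a tree decomposition of $G_M$ with bags of size at most $3s$.

Suppose some totally balanced completion has no $sp\times sp$ all-ones submatrix. Identify its rows with their supports. For a cell $K$, let $\langle K\rangle$ be the intersection of all rows containing $K$. There are at least $sp$ such rows, so $|\langle K\rangle|<sp$.

Let $K=A\cup B$ have depth less than $2p$. One of its $2p$ new groups $V$ satisfies $|V\setminus\langle K\rangle|>s/2$. Choose $v\in V\setminus\langle K\rangle$.

We claim that $B\subseteq\langle A\cup V\rangle$ or $A\subseteq\langle V\cup B\rangle$. Otherwise, some row containing $A\cup V$ misses an element $b\in B$, and some row containing $V\cup B$ misses an element $a\in A$. Together with a row containing $K$ and missing $v$, they form a special cycle on $a,b,v$.

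By symmetry, assume $B\subseteq\langle A\cup V\rangle$. Every row containing $A\cup V$ then contains $K$, and hence contains $\langle K\rangle$. Therefore
$$|\langle A\cup V\rangle|\ge|\langle K\rangle\cup V|>|\langle K\rangle|+s/2.$$
After $2p$ such steps we reach a cell $K'$ with $|\langle K'\rangle|>sp$, a contradiction. ∎

*Proof of Theorem 1.4.* Take $s=\lfloor(k+1)/3\rfloor$, so that $k/4\le s\le k$. Let $p$ be largest with $(4p)^{2p+1}\le n/k$. Then $p\ge1$ and $p=\Omega(\log(n/k)/\log\log(n/k))$. Apply Lemma 5.1. ∎

These examples also limit possible improvements of Theorem 1.2. For $s=1$, the construction shows that $G_M$ has treedepth at most $2p+3$. It therefore has no path on $2^{2p+3}$ vertices, and so no $F_{2p+3}$ minor, while $\mathrm{sctw}(G_M)\ge p-1$. The linear dependence on $h$ is thus necessary for treewidth 2.

For general $k\ge2$ and $h\ge2\log k+6$, apply Theorem 1.4 with $n=2^h$. The resulting graph has too few vertices to contain an $F_h$ minor, and its strongly chordal treewidth is $\Omega(kh/\log h)$. In this range Theorem 1.2 is tight up to a factor $O(\log h)$.

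## 6 Conclusions

Among minor-closed classes of symmetric graphs, the pivoting scheme of [5] has bounded width exactly on those that exclude an outerplanar graph. On matrices of fixed treewidth at least two, its worst-case width is within a factor $O(\log\log n)$ of the bound obtained through pathwidth. We close with three questions.

The symmetric graph in Theorem 1.1(3) cannot be replaced by $G_M$. A bipartite outerplanar graph can be completed so that all inner faces are quadrilaterals, which gives strong width at most 2. On the other hand, Lemma 4.2 applies to the edge–vertex incidence matrix of $F_h$, whose bipartite graph is the 1-subdivision of $F_h$.

**Q1.** Do matrices whose bipartite graphs exclude a fixed 1-subdivided outerplanar graph as a minor have bounded strong width?

Our proof of Theorem 1.2 uses the family of all top rings and a largest scattered subfamily, and we have not shown how to handle these efficiently.

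**Q2.** Given a tree decomposition of width $k$ of a graph with no $F_h$ minor, can a cover of order $O(kh)$ be found in time $(kh)^{O(1)}\cdot n$?

**Q3.** For fixed $k\ge2$, the largest strongly chordal treewidth of an $n$-vertex graph of treewidth $k$ lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. What is its order of growth?

## References

[1] R. P. Anstee and M. Farber. Characterizations of totally balanced matrices. *J. Algorithms* 5, 1984.

[2] H. L. Bodlaender, S. Kratsch, V. J. C. Kreuzen, O. Kwon and S. Ok. Characterizing width two for variants of treewidth. *Discrete Appl. Math.* 216, 2017. arXiv:1404.3155.

[3] T. N. Dang and R. Thomas. Minors of two-connected graphs of large path-width. Preprint, 2017.

[4] M. Farber. Characterizations of strongly chordal graphs. *Discrete Math.* 43, 1983.

[5] F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh and M. Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. arXiv:1511.01379, 2015.

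[6] M. Fürer, C. Hoppen and V. Trevisan. Fast Gaussian elimination for low treewidth matrices. *ESA*, 2025.

[7] C. Groenland, G. Joret, W. Nadara and B. Walczak. Approximating pathwidth for graphs of small treewidth. *ACM Trans. Algorithms* 19, 2023.

[8] J. Hodor, H. La, P. Micek and C. Rambaud. Quickly excluding an apex-forest. Preprint, 2024.

[9] A. J. Hoffman, A. W. J. Kolen and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods* 6, 1985.

[10] T. Huynh, G. Joret, P. Micek and D. R. Wood. Seymour's conjecture on 2-connected graphs of large pathwidth. *Combinatorica* 40, 2020.

[11] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.

[12] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[13] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.

[14] N. Robertson and P. D. Seymour. Graph minors. I. Excluding a forest. *J. Combin. Theory Ser. B* 35, 1983.

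[15] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[17] E. Solomonik. Sparse LDL, LU, and inverse butterfly factorization via tree decomposition. arXiv:2504.20305.

[18] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.
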